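# The Cost of Unknown Poles in Automatic Random Variate Generation

Claude

*Autonomous unpublished manuscript*

Inverse transformed density rejection generates from a monotone density with one pole, whose location the user must supply. We determine what it costs to give up this information. The target is an unnormalized mixture on $[0,1]$ of arbitrarily many monotone components, each of which may have a pole of order at most $1-\varepsilon$ at an unknown point. We assume that $\varepsilon$ is known, that the bound on the order holds up to a fixed distance from each pole, and that the values at the two ends of the domain sum to at most $1/\varepsilon$ times the integral. No finite setup can guarantee an integrable hat for these densities. We construct examples on which every generator, even an approximate one, needs an expected number of $\Omega(\varepsilon^{-2})$ density evaluations as $\varepsilon\to0$. This bound is sharp: a branching algorithm generates exact variates with $O(\varepsilon^{-2})$ expected evaluations, whatever the number of poles.

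Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: black-box algorithm, unbounded densities, inverse local concavity, lower bound, Bernoulli factory

## 1. INTRODUCTION

An automatic generator samples from a whole family of distributions, using a routine for the density and a little side information [Devroye 1986; Hörmann et al. 2004]. For unbounded densities, Hörmann et al. [2007] introduced *inverse transformed density rejection* (ITDR). It applies to a monotone density with one pole and requires the derivative and the location of the pole. When the inverse local concavity is at least $-1+\varepsilon$, their performance bound for the pole region is of order $1/\varepsilon$. Several poles can be treated by decomposition, provided that they are all known.

We ask how far this can be improved. Suppose that a black box returns only the sum of many such pole regions, shifted to unknown places. An example, with $\varepsilon=0.1$, is

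$$f(x)=\sum_{j\ge1}2^{-j}|x-\theta_j|^{-0.9},\qquad 0\le x\le 1,$$

where the points $\theta_j$ are unknown and dense in $[0.1,0.9]$. Section 2 defines a class $\mathcal F_\varepsilon$ of such unnormalized mixtures. It requires the bound on the order of each pole to hold up to distance $1/4$, and it limits the values $f(0)$ and $f(1)$. We prove three results for this class.

- No setup with finitely many evaluations can guarantee an integrable hat (Theorem 3).
- For small $\varepsilon$, every generator needs $\Omega(\varepsilon^{-2})$ expected evaluations in the worst case. This remains true if a total variation error of $1/10$ is allowed and all derivatives are supplied (Theorem 6).
- Given $\varepsilon$, exact generation is possible with $O(\varepsilon^{-2})$ expected evaluations and no derivatives (Theorem 10).

Thus the worst-case cost is $\Theta(\varepsilon^{-2})$, and it stays bounded as the number of poles grows.

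Other methods for unbounded or multimodal densities include those of Evans and Swartz [1998], Fulger and Germano [2009], Botts et al. [2013], and Jalalvand and Charsooghi [2018]. They cover the density by a hat or a table, which Theorem 3 shows cannot be guaranteed on $\mathcal F_\varepsilon$. Chewi et al. [2021] prove lower bounds for constructing hats for shape-constrained discrete distributions. Our lower bound applies to arbitrary randomized generators. We know of no earlier generator with uniformly bounded cost for arbitrarily many unknown poles.

Several tools are borrowed. The algorithm combines the shrinkage step of slice sampling [Neal 2003] with splitting [Botev and Kroese 2012]. Its analysis uses a distinguished line of descent, as in Lyons et al. [1995] and Andrieu et al. [2010]. Its last step is the Bernoulli factory correction of Lee et al. [2014]. They obtain perfect samples from regular Feynman–Kac models in time quadratic in the horizon, and a quadratic dependence on depth also occurs in the tree walk of Sinclair and Jerrum [1989]. In the lower bound we shift hidden variables in two opposite directions, a device from statistical mechanics [Pfister 1981].

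Section 2 introduces the densities and rules out hats. Section 3 proves the lower bound, and Section 4 presents the algorithm that attains it.

## 2. MIXTURES OF POLES

We compute with exact real numbers and count evaluations of the density $f$. The area $Z=\int_0^1f$ is not known to the generator, which has to sample from $f/Z$. Throughout, $0<\varepsilon\le1/2$ and $c=\varepsilon-1$. The letter $C$ denotes absolute constants, which may change from line to line. We set $x_+^c=0$ for $x\le0$.

CONDITION A. *The function $g\ge0$ vanishes for $x\le0$, is continuous and nonincreasing on $(0,1]$, and satisfies*

$$g(x)\le2\,(y/x)^{1-\varepsilon}g(y)\qquad\text{for }0<x\le y\le1/4. \tag{1}$$

A *component* is a function $g(x-\theta)$ or $g(\theta-x)$ on $[0,1]$, where $\theta\in[0,1]$ and $g$ fulfills Condition A. A *mixture* is a finite or infinite sum of components, or more generally an integral of components against a positive measure. Both $g$ and $\theta$ may vary between components. The class $\mathcal F_\varepsilon$ consists of the mixtures with $0<Z<\infty$ that fulfill the following condition.

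CONDITION B. $f(0)+f(1)\le Z/\varepsilon$.

By monotonicity, Condition B holds whenever each pole is at distance at least $\varepsilon$ from the end of the domain towards which its component extends. Condition A covers the pole regions in the performance bound for ITDR, rescaled to $(0,1)$.

LEMMA 1. *Let $g\ge0$ be twice differentiable on $(0,1]$ with $g'<0$. If its inverse local concavity $\mathrm{ilc}_g(x)=1+xg''(x)/g'(x)$ is at least $c$, then (1) holds.*

PROOF. The derivative of $\log(-x^{1-c}g'(x))$ is $(\mathrm{ilc}_g(x)-c)/x\ge0$. Hence $g$ is a nonnegative concave function of $x^c\in[1,\infty)$. It follows that $g(x)/g(y)\le(x^c-1)/(y^c-1)$ for $x\le y<1$. For $y\le1/4$ we have $y^c\ge2$, so this ratio is at most $2(x/y)^c$. □

### 2.1 Basic Estimates

Components are lower semicontinuous, and by Fatou's lemma so are mixtures. Define

$$\underline f_r(x)=\inf\{f(z):z\in[0,1],\ |z-x|\le r\},\qquad S=f(0)+f(1)+\sum_{i=0}^7f\Big(\frac{i+V}8\Big),$$

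where $V\in(0,1)$. Part (a) below is a variant of the one-sided Muckenhoupt condition of Sawyer [1986].

LEMMA 2. *Every $f\in\mathcal F_\varepsilon$ satisfies*

(a) $\int_a^bf\le(b-a)\big(2(f(a)+f(b))/\varepsilon+4Z\big)$ *for* $0\le a<b\le1$;

(b) $Z\le2S/\varepsilon$;

(c) $\int_0^1(f-\underline f_r)\le18\,r^\varepsilon Z$ *for* $r>0$.

PROOF. We prove bounds for one component and add them up. By symmetry take $\varphi(x)=g(x-\theta)$ with $\ell=1-\theta>0$. Let $G(y)=\int_0^yg$ and $Z_\varphi=G(\ell)$. For $0<u\le y\le1/4$, inequality (1) gives

$$G(y)-G(y-u)\le\frac{2g(y)y^{1-\varepsilon}}{\varepsilon}\big(y^\varepsilon-(y-u)^\varepsilon\big)\le\frac{2u\,g(y)}\varepsilon,\qquad G(u)\le2(u/y)^\varepsilon G(y). \tag{2}$$

(a) We may assume $y=b-\theta>0$. Let $u=\min(b-a,y)$. If $y\le1/4$, apply (2). Otherwise monotonicity gives $G(y)-G(y-u)\le uG(y)/y\le4uZ_\varphi$.

(b) If $\ell\le1/4$, then $Z_\varphi\le2\ell\varphi(1)/\varepsilon$ by (2). Otherwise one of the eight grid points equals $\theta+y$ with $y\in(1/8,1/4]$, and $Z_\varphi\le G(y)/y\le2\varphi(\theta+y)/\varepsilon$.

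(c) We have $\underline\varphi_r(x)=\varphi(x+r)$ for $\theta+r<x\le1-r$. With $y=\min(\ell,\varepsilon^2)$, it follows from (2) that

$$\int_0^1(\varphi-\underline\varphi_r)\le G(\min(2r,\ell))\le2(2r/y)^\varepsilon Z_\varphi .$$

Note that $2^\varepsilon\varepsilon^{-2\varepsilon}<3$. If $\ell\ge\varepsilon^2$, the right side is at most $6r^\varepsilon Z_\varphi$. If $\ell<\varepsilon^2$, the bound $Z_\varphi\le2\ell\varphi(1)/\varepsilon$ makes it at most $12r^\varepsilon\varepsilon\varphi(1)$. The infimum of a mixture is at least the mixture of the infima, so Condition B finishes the proof. □

Now let $J\subset(0,1)$ be an open interval such that each endpoint is $0$, $1$, or a point with $f\le\lambda$. The set $E=J\cap\{f>\lambda\}$ is open, and each of its connected components is again an interval of this kind. Applying (a) and (b) to these intervals gives

$$\int_Ef\le|E|\,\frac{4\lambda+10S}\varepsilon . \tag{3}$$

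### 2.2 Hat Functions and Unknown Poles

To show that a function is a mixture we use Abel's inversion formula. For $u\in C^1[0,1]$ put

$$\mathcal Du(x)=u(0)\,x^{-\varepsilon}+\int_0^xu'(x-s)\,s^{-\varepsilon}\,ds .$$

Fubini's theorem and the beta integral give

$$u(x)=\frac{\sin\pi\varepsilon}\pi\int_0^1(x-\theta)_+^c\,\mathcal Du(\theta)\,d\theta\qquad(0<x\le1). \tag{4}$$

Thus if $\mathcal Du\ge0$, then $u$, with its value at $0$ replaced by $0$, is a mixture of translates of $x_+^c$.

THEOREM 3. *There is no randomized procedure that, for every $f\in\mathcal F_\varepsilon$, almost surely stops after finitely many evaluations and returns an integrable function $h$ with $h\ge f$ almost everywhere.*

PROOF. Let $f_0$ be the indicator of $(0,1]$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $0<\theta<\theta+\rho<1$ consider

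$$f_{\theta,\rho}(x)=f_0(x)+\eta\,(x-\theta)_+^c\,\chi\big((x-\theta)/\rho\big).$$

On $(0,1]$ this is the sum of $\eta(x-\theta)_+^c$ and a smooth function that tends to $1$ in $C^1$ as $\eta\to0$. By (4), we have $f_{\theta,\rho}\in\mathcal F_\varepsilon$ for a small $\eta=\eta(\theta,\rho)>0$.

Run the procedure on $f_0$. For all but countably many $\theta$, it almost surely does not evaluate at $\theta$. It then avoids $[\theta,\theta+\rho]$ for some rational $\rho$, and so it returns the same $h$ as on input $f_{\theta,\rho}$. Hence, almost surely, $r^{-1}\int_\theta^{\theta+r}h\to\infty$ as $r\to0$. By Fubini's theorem this almost surely happens at almost every $\theta$. That contradicts Lebesgue's differentiation theorem. □

## 3. THE LOWER BOUND

### 3.1 The Main Idea

A pole of order $1-\varepsilon$ spreads its mass over about $1/\varepsilon$ scales. We place a random tree of nested bumps, with $n\asymp1/\varepsilon$ generations, in each half of the domain. The total mass of a generation drifts upwards in one tree and downwards in the other, at a rate of order $1/n$. A generator must discover which tree is heavier, and detecting such a drift in noise should take $n^2$ observations.

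There are two obstacles. Independent noise in the growth factors would produce some very heavy subtrees, and the density would leave $\mathcal F_\varepsilon$. We therefore make the noise obey a hidden conservation law. We must then show that an adaptive algorithm cannot use this law to remove the noise.

### 3.2 Constructing the Densities

Let $n=\lfloor\kappa/\varepsilon\rfloor$, where $\kappa\le1/8$ is a small absolute constant, and assume $n\ge40$. Take two infinite binary trees. A node $v$ has depth $|v|$ and children $v0$ and $v1$. Put $\sigma_v=1$ in the left tree and $\sigma_v=-1$ in the right tree. Give the nodes independent labels $z_v$ with density

$$\varrho(z)=630\,(z-1)^4(2-z)^4,\qquad1<z<2.$$

For a drift $\tau\in\{-8/n,\,0,\,8/n\}$, define masses by $m_v=1$ at the two roots and

$$m_{v0}=m_{v1}=a_vm_v,\qquad a_v=\frac{z_v+\sigma_v\tau}{z_{v0}+z_{v1}}\in\Big[\frac15,\frac{11}{10}\Big].$$

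The conservation law is

$$z_{v0}m_{v0}+z_{v1}m_{v1}=z_vm_v+\sigma_v\tau\,m_v. \tag{5}$$

Next we assign an interval $Q_v$ to each node. Divide any half-open interval into 16 equal cells, numbered $0,\dots,15$. The left and right roots receive cells 5 and 9 of $[0,1)$. The child $v0$ receives cell 5 or 6 of $Q_v$, and $v1$ receives cell 9 or 10. These choices are made by independent fair coins. Write $3Q$ for the interval with the same center as $Q$ and three times its length. Then $3Q_{v0}$ and $3Q_{v1}$ are disjoint and lie in the middle half of $Q_v$.

Fix a smooth $\psi\ge0$ with compact support in $(0,1)$, with integral $1$, and with $\psi\ge1$ on $[1/4,3/4]$. Let $\psi_v$ be its copy on $Q_v$, rescaled to have integral $m_v$. Define $f(0)=0$ and

$$f(x)=1+\sum_{|v|\le n}\psi_v(x)\qquad(0<x\le1). \tag{6}$$

LEMMA 4. *If $\kappa$ is small enough, every density (6) is a mixture of translates of $x_+^c$ and belongs to $\mathcal F_\varepsilon$. For $\tau=8/n$, the left half of $[0,1]$ has mass at least $3n/2+2$ and the right half has mass at most $n/4+1/2$. For $\tau=-8/n$ the halves are interchanged.*

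PROOF. Fix $v$. Let $M_k$ and $\Phi_k$ be the sums of $m_u$ and of $z_um_u$ over the nodes $u$ that lie $k$ generations below $v$. Then $M_k\le\Phi_k\le2M_k$, and (5) gives $\Phi_{k+1}=\Phi_k+\sigma_v\tau M_k$. In particular,

$$\sum_{k=0}^nM_k\le2e^8(n+1)\,m_v. \tag{7}$$

Let $v$ be a root. If $\sigma_v\tau=8/n$, then $\Phi_k\ge(1+4/n)^k\ge1+4k/n$, so $\sum_{k\le n}M_k\ge3(n+1)/2$. If $\sigma_v\tau=-8/n$, telescoping gives $(8/n)\sum_{k\le n}M_k\le\Phi_0\le2$. This proves the claims about the two halves.

Condition B holds because $f(1)=1\le Z$. It remains to show $\mathcal Df\ge0$, where $\mathcal D$ is applied to the smooth function in (6).

Extend $\psi$ by zero. For $0<t\le2$ we have

$$|\mathcal D\psi(t)-\psi(t)|\le\|\psi'\|_\infty\int_0^2|s^{-\varepsilon}-1|\,ds\le C\varepsilon .$$

For $t>2$, integration by parts gives $|\mathcal D\psi(t)|\le\varepsilon/(t-1)$. To the left of its support, $\mathcal D\psi$ vanishes. Rescaling multiplies $\mathcal D\psi$ by $|Q_v|^{-\varepsilon}$, which lies between $1$ and $16^{\varepsilon(n+1)}\le2$. Therefore

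$$\mathcal Df(x)\ge f(x)-C\varepsilon\sum_{|v|\le n}\frac{m_v}{|Q_v|+\operatorname{dist}(x,Q_v)}. \tag{8}$$

To bound the sum, let $h_v=m_v/|Q_v|$. Regard $[0,1)$ as a common parent of the roots, with $h=1$. Passing from a parent to a child multiplies $h$ by a factor between 3 and 18.

The nodes of depth at most $n$ with $x\in3Q_v$ form a chain, which we start at the common parent. Let $v^*$ be its last member. Then $h_{v^*}\le18f(x)$. This is clear if $v^*$ is the common parent or a root. Otherwise $x$ lies in the middle half of the interval of the parent of $v^*$, where $f$ is at least the parent's value of $h$. The sum of $h_v$ along the chain is therefore at most $Cf(x)$.

Every other node belongs to the subtree of a node $w$ that is off the chain but has its parent on the chain. Since $\operatorname{dist}(x,Q_w)\ge|Q_w|$, by (7) this subtree contributes at most $Cnh_w$ to the sum in (8). Each member of the chain has at most two such children. Hence the whole sum is at most $Cnf(x)$, and $\mathcal Df\ge(1-C\kappa)f\ge0$. □

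### 3.3 The Information in an Evaluation

LEMMA 5. *There is an absolute constant $\kappa'>0$ with the following property. Suppose that a randomized procedure makes at most $\kappa'n^2$ evaluations of the random density (6), each returning the value and all derivatives. Then the probability of any set of outputs differs by at most $1/10$ between $\tau=8/n$ and $\tau=-8/n$.*

PROOF. Fix the internal random numbers of the procedure, and let $T\ge1$ be its number of evaluations.

*Opening nodes.* To *open* $v$ is to reveal $a_v$ and the intervals of its children. An evaluation at $x$ can be answered by opening, from the top down, all unopened nodes with $|v|\le n$ and $x\in Q_v$. When a node is first opened, $x$ lies in the interval of one of its children with conditional probability at most $1/2$. Thus an evaluation opens at most two nodes on average, and more than $L=80T$ nodes are opened with probability at most $1/40$.

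We stop after $L$ openings, adding dummy openings if necessary, and we condition on all the coins. Each opened node is now a deterministic function of the values $a_v$ seen earlier. It suffices to show that the two laws of these $L$ values are within total variation distance $1/20$.

*The joint density.* Let $O$ be the set of opened nodes. Let $\partial O$ consist of the unopened roots and the unopened children of nodes in $O$. We reveal in addition the $L+2$ labels on $\partial O$.

Given the revealed data and $\tau$, the other labels are obtained from the bottom up. Put $z_v^\tau=z_v$ on $\partial O$ and

$$z_v^\tau=a_v(z^\tau_{v0}+z^\tau_{v1})-\sigma_v\tau\qquad(v\in O).$$

For fixed $O$ this change of variables is triangular. The data therefore have density

$$p_\tau=\prod_{v\in O\cup\partial O}\varrho(z_v^\tau)\prod_{v\in O}(z^\tau_{v0}+z^\tau_{v1}). \tag{9}$$

The formula also holds for adaptive choices, because the data space splits into finitely many pieces on which the order of the openings is fixed. Moreover,

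$$z_v^\tau=z_v^0-\sigma_v\tau b_v,\qquad b_v=\sum_{u\in O,\ u\succeq v}\frac{m_u}{m_v},$$

where $u\succeq v$ means that $u$ is $v$ or a descendant of $v$.

*The size of the shifts.* From now on take expectations under $\tau=0$, so that $z_v^0=z_v$. Put $\beta(v,u)=z_um_u/(z_vm_v)$. By (5), these numbers sum to $1$ over the nodes $u$ that lie $k$ generations below $v$. Each of them is at most $(2/3)^k$, because $z_{vi}/(z_{v0}+z_{v1})\le2/3$.

Let $y_v(k)$ be the part of this sum with $u\in O$. Then $y_v(k)\le1$ and $\sum_{v\in O}y_v(k)\le L(2/3)^k$. Since $b_v\le2\sum_ky_v(k)$, Minkowski's inequality gives

$$\Big(\sum_{v\in O}b_v^4\Big)^{1/4}\le2L^{1/4}\sum_{k\ge0}(2/3)^{k/4}\le21L^{1/4}. \tag{10}$$

*Comparing the two drifts.* Let $d(z)=\min(z-1,2-z)$. For $|u|<d(z)$,

$$\frac{\sqrt{\varrho(z+u)\varrho(z-u)}}{\varrho(z)}=\Big(1-\frac{u^2}{(z-1)^2}\Big)^2\Big(1-\frac{u^2}{(2-z)^2}\Big)^2\ge1-\frac{4u^2}{d(z)^2}.$$

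Take $\tau=8/n$. If $\tau b_v<d(z_v)$ for all $v\in O$, the corresponding ratio for the Jacobian factor at $v$ is at least $1-\tau^2(b_{v0}^2+b_{v1}^2)/2$. Multiplying all the factors gives

$$\frac{\sqrt{p_\tau p_{-\tau}}}{p_0}\ge1-5\tau^2\sum_{v\in O}\frac{b_v^2}{d(z_v)^2}. \tag{11}$$

If some $\tau b_v\ge d(z_v)$, then (11) also holds, as its right side is negative.

When a node is chosen for opening, the labels of its children are independent of all earlier observations. Also $\int d^{-4}\varrho<\infty$. Consequently

$$\mathrm E\sum_{v\in O}d(z_v)^{-4}\le(2L+2)\int d^{-4}\varrho\le CL .$$

By (10), (11) and the Cauchy–Schwarz inequality, $\int\sqrt{p_\tau p_{-\tau}}\ge1-C\tau^2L$. The total variation distance is thus at most $(2C\tau^2L)^{1/2}$. This is below $1/20$ if $\kappa'$ is small. □

### 3.4 The Performance Bound

THEOREM 6. *There are absolute constants $\varepsilon_0,\kappa_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Consider either of two models.*

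(a) *The inputs are the members of $\mathcal F_\varepsilon$ that are mixtures of translates of $x_+^c$ and are smooth on $(0,1]$. An evaluation returns the value and all derivatives.*

(b) *The inputs are the finite sums $\sum_iw_i(x-\theta_i)_+^{c_i}$ in $\mathcal F_\varepsilon$, with $w_i>0$ and $c\le c_i<0$. An evaluation returns the value.*

*If a generator is within total variation distance $1/10$ of $f/Z$ for every input, then its worst-case expected number of evaluations is at least $\kappa_0\varepsilon^{-2}$.*

PROOF. Suppose that the expected cost is at most $q$ for every input, where $0<q<\infty$. Allow the generator $T=\lceil20q\rceil$ evaluations. Let $A$ be the event that it finishes within this limit and returns a point of the left half. By Markov's inequality,

$$\mathrm P(A)\ge0.65\ \text{ if the left half has at least }4/5\text{ of the mass},\qquad \mathrm P(A)\le0.3\ \text{ if the right half has.} \tag{12}$$

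In model (a), Lemmas 4 and 5 now give $T>\kappa'n^2$, which proves the claim.

For model (b) we approximate (6) by finite sums and hide the error in a small random perturbation. Fix distinct exponents $c_1,\dots,c_T\in[c,0)$ and put $e(x)=\sum_jw_jx_+^{c_j}$. The positive weights $w_j$ are random. Their joint density $\rho$ is continuous on $\mathbb R^T$ and is supported so close to the origin that $\int_0^1e\le1$.

Running the truncated generator on $f+e$ takes at most $T$ evaluations of $f$. It is therefore enough to show that the two bounds in (12), averaged over $e$, hold for this input.

Write $f(x)=\int(x-\theta)_+^c\,\mu(d\theta)$. Draw independent points $\theta_i$ from $\mu/|\mu|$ and put

$$f_K(x)=\frac{|\mu|}K\sum_{i\le K}(x-\theta_i)_+^c .$$

By the law of large numbers, $f_K(x)\to f(x)$ almost surely for each fixed $x$, and the masses of the two halves converge too. By Lemma 4, for all large $K$ and every $e$, the function $f_K+e$ is an input of model (b) whose heavier half has at least $4/5$ of the mass. So (12) applies to it.

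Fix the random numbers of the generator. We may assume that it evaluates at exactly $T$ distinct points of $(0,1]$. The answer vector $y$ determines these points $x_i(y)$. By Descartes' rule of signs, the matrix $B(y)=(x_i(y)^{c_j})$ is nonsingular.

For a fixed function $F$ and input $F+e$, the conditional law of each answer given the earlier ones is the same as if the points had been fixed in advance. Thus $y$ has density

$$|\det B(y)|^{-1}\rho\Big(B(y)^{-1}\big(y_i-F(x_i(y))\big)_{i\le T}\Big).$$

For every $y$, this density for $F=f_K$ converges almost surely to the one for $F=f$. By Fubini's theorem and Scheffé's lemma, the laws of the answers converge in total variation. Averaging over the random numbers of the generator shows that (12) passes to $f+e$. Lemma 5 again gives $T>\kappa'n^2$. □

## 4. AN ALGORITHM THAT ATTAINS THE BOUND

### 4.1 The Main Idea

Like ITDR, the algorithm treats the region below the density in the vertical direction. As there is no hat, we let particles climb through this region. Each particle carries an interval around its position. It tests a uniform point of the interval, and then either shortens the interval or splits in two. A split doubles the climbing speed, which compensates exactly for the doubled number of particles.

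The result is a weighted point set with intensity proportional to $f$. We show that its total weight is usually $O(\varepsilon^{-2})$, wherever the first particle starts. This allows us to extract one exact variate.

### 4.2 The Algorithm

Let $V$ be uniform on $(0,1)$ and compute $S$ as in Section 2.1. Almost surely $0<S<\infty$. Put

$$\delta=\varepsilon S,\qquad\gamma_t=(1+\varepsilon t)^{-2},\qquad\bar W=68\,\varepsilon^{-2}.$$

Note that $\sum_{t\ge0}\gamma_t\le1+1/\varepsilon\le3/(2\varepsilon)$.

A *particle* $P=(x,J,\lambda,s,t)$ consists of a position $x$, an open interval $J\ni x$, a level $\lambda<f(x)$, a split count $s$ and a generation $t$. It is processed as follows.

1. Set $\lambda'=\lambda+\gamma_t\delta2^s$. The *weight* of $P$ is $\omega_P=(\min\{f(x),\lambda'\}-\lambda)/(\delta2^s)$.
2. If $f(x)\le\lambda'$, then $P$ has no children. Otherwise draw $U$ uniformly on $J$ and evaluate $f(U)$.
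3. (*Cut.*) If $f(U)\le\lambda'$, there is one child $(x,J',\lambda',s,t+1)$, where $J'$ is the part of $J\setminus\{U\}$ that contains $x$.
4. (*Split.*) If $f(U)>\lambda'$, the first child is $(x,J,\lambda',s+1,t+1)$ and the second is $(U,J,\lambda',s+1,t+1)$.

Let $\mathrm{Tree}(x)$ be the family grown from $(x,(0,1),0,0,0)$. It is empty if $f(x)=0$. Write $W$ for its total weight and $N$ for the number of particles with children. Once $f(x)$ is known, growing the tree costs $N$ evaluations. Finally put

$$p(x)=\mathrm P_x(W\le\bar W).$$

**Algorithm 1**

**Require:** $\varepsilon$ and a routine that evaluates $f\in\mathcal F_\varepsilon$.
**Ensure:** Random variate $X$ with density $f/Z$.

*Setup:*

1. Generate $V$ and compute $\delta$.

*Generator:*

2. Draw $x$ uniformly on $(0,1)$ and grow $\mathrm{Tree}(x)$. If $W>\bar W$, repeat this step.
3. Select each particle $P$ with probability $\omega_P/\bar W$, and select none with the remaining probability. If none is selected, go to Step 2.
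4. Let $X$ be the position of the selected particle. With probability $1/(2p(X))$ return $X$. Otherwise go to Step 2.

Step 4 does not need the value of $p(X)$. Lemma 8 below gives $q=1-p(X)\le1/4$, and we can flip a $q$-coin by growing an independent copy of $\mathrm{Tree}(X)$.

Huber [2016, Theorem 1] shows that if $Aq\le1-\eta$ for known $A>1$ and $\eta>0$, then an $Aq$-coin can be flipped with an expected number of at most $9.5A/\eta$ flips of a $q$-coin. Thus a $2q$-coin costs at most 38 flips on average.

As in Lee et al. [2014, Proposition 1], draw $K\ge0$ with $\mathrm P(K=k)=2^{-k-1}$ and accept if $K$ independent $2q$-coins all show heads. The acceptance probability is $\sum_k2^{-k-1}(2q)^k=1/(2p(X))$. Since $\mathrm EK=1$, at most 38 trees are grown on average.

### 4.3 Correctness and Performance Bounds

Until the last line of the proof of Theorem 10 we condition on $V$. The *stem* of a tree consists of its root and the successive first (or only) children. All stem particles have the position $x$ of the root. Denote the data of the stem in generation $k$ by $J_k,\lambda_k,s_k$. Put $Y_k=f(x)-\lambda_k$ if the stem reaches generation $k$, and $Y_k=0$ otherwise.

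LEMMA 7. *Fix $J,\lambda,s,t$ and let $E=J\cap\{f>\lambda\}$. Let $\mathrm E_x$ refer to the family grown from $(x,J,\lambda,s,t)$, and let $x_P$ and $t_P$ be the position and generation of $P$. For measurable $H\ge0$,*

$$\int_E\mathrm E_x\sum_P\omega_PH(x_P,t_P,W,N)\,dx=\frac1{\delta2^s}\int_E\mathrm E_x\sum_{k\ge t}(Y_k-Y_{k+1})H(x,k,W,N)\,dx. \tag{13}$$

PROOF. Consider a line of descent from the root to a particle $P$ in generation $k$. Fix which of its steps are cuts and which are splits. This determines its levels $\lambda_i$ and split counts $s_i$. There remain $2^{s_k-s}$ ways to choose which child the line follows at each split. We show that all of them contribute equally to the left side.

The variables of the line are the position of the root and the points $U$ drawn along it. Rename them as follows. Let $x$ be the position of $P$. Let $V_i$ be the cut point if step $i$ is a cut, and the position of the child that is not followed if it is a split. For each choice of children, this renaming is a permutation of coordinates.

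Along the line the intervals are nested and the levels increase. Hence the line exists precisely when the following conditions hold, apart from null sets:

- $x\in J$ and $f(x)>\lambda_k$;
- $V_i\in J_i$, where a cut always keeps the side containing $x$;
- $f(V_i)\le\lambda_{i+1}$ at cuts and $f(V_i)>\lambda_{i+1}$ at splits.

Indeed, the position of the line at step $i$ is $x$ or some $V_j$ from a split with $j\ge i$. It therefore lies in $J_{i+1}$, and the value of $f$ there exceeds $\lambda_{i+1}$.

The density of the variables is $\prod_i|J_i|^{-1}$. Each ancestor of $P$ in generation $i$ has weight $\gamma_i$. The families of $P$ and of the children not followed are conditionally independent, with laws determined by $x$ and the $V_i$.

None of this depends on the choice of children. Thus every choice contributes as much as the stem does. The stem particle in generation $k$ has weight $(Y_k-Y_{k+1})/(\delta2^{s_k})$. Multiply by $2^{s_k-s}$ and sum over $k$ and over the patterns of cuts and splits. □

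LEMMA 8. *For every $x$, the total weight of $\mathrm{Tree}(x)$ satisfies $\mathrm E_x(W\mid\text{stem})\le17\varepsilon^{-2}$. Hence $p(x)\ge3/4$.*

PROOF. The stem itself has weight at most $\sum_k\gamma_k\le\varepsilon^{-2}$. Put $w_k=\lambda_k/(\delta2^{s_k})$. Then $w_0=0$. We have $w_{k+1}=w_k+\gamma_k$ at a cut and $w_{k+1}=(w_k+\gamma_k)/2$ at a split. A split thus removes the amount $w_{k+1}$ from $w_k+\gamma_k$. As $w_k$ stays nonnegative,

$$\sum_{\text{splits }k}w_{k+1}\le\sum_k\gamma_k\le\frac3{2\varepsilon}.$$

Given the stem, the second child at a split in generation $k$ is uniform on $E=J_k\cap\{f>\lambda_{k+1}\}$. Each endpoint of $J_k$ is $0$, $1$, or a cut point, so (3) applies. By (13) with $H=1$, the expected weight of the family of this child is at most

$$\frac1{\delta2^{s_{k+1}}|E|}\int_Ef\le\frac{4w_{k+1}}\varepsilon+\frac{10}{\varepsilon^2}\,2^{-s_{k+1}} .$$

The sum over all splits is at most $6\varepsilon^{-2}+10\varepsilon^{-2}$. Markov's inequality gives the bound on $p(x)$. □

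LEMMA 9. *For $\mathrm{Tree}(x)$, the quantity $R_t=\int_0^1\mathrm E_xY_t\,dx$ satisfies $R_t\le CZe^{-\varepsilon t/64}$.*

PROOF. Put $r=10\varepsilon^{-2}e^{-t/64}$. Then $r^\varepsilon\le7e^{-\varepsilon t/64}$. Since $R_t\le Z$, we may assume $r<1$.

Call a step of the stem *central* if $U$ falls into the middle three quarters of its interval. The relative positions of the points $U$ can be drawn in advance as independent uniform variates. By Hoeffding's inequality, fewer than $5t/8$ of the first $t$ steps are central with probability at most $e^{-t/32}$.

Suppose that at least $5t/8$ are central and that the stem reaches generation $t$. We claim that $\lambda_t\ge\underline f_r(x)$.

If $s_t<t/2$, then at least $t/8$ central steps are cuts. Hence $|J_t|\le(7/8)^{t/8}\le r$. One endpoint of $J_t$ is a cut point, where $f\le\lambda_t$, and the claim follows.

If $s_t\ge t/2$, then Lemma 2(b) gives $\delta\ge\varepsilon^2Z/2$, and

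$$\lambda_t\ge\gamma_{t-1}\delta2^{s_t-1}\ge\frac{\varepsilon^2Z\,2^{t/2}}{(2+t)^2}\ge\frac Zr\ge\underline f_r(x).$$

Here we used $(2+t)^22^{-t/2}e^{t/64}\le10$, and the fact that $[x-r,x+r]\cap[0,1]$ has length at least $r$.

Thus $Y_t\le f(x)-\underline f_r(x)$ except with probability $e^{-t/32}$. Lemma 2(c) gives $R_t\le Ze^{-t/32}+18r^\varepsilon Z$. □

THEOREM 10. *For $0<\varepsilon\le1/2$ and every $f\in\mathcal F_\varepsilon$, Algorithm 1 stops almost surely and returns a variate with density $f/Z$. The expected number of evaluations, including the setup, is at most $C\varepsilon^{-2}$.*

PROOF. Write $\mathrm E$ for expectation over a tree with a uniform root. A particle with children has weight $\gamma_{t_P}$, so

$$N\le W^*:=\sum_P\omega_P/\gamma_{t_P}.$$

By (13), Lemma 9 and summation by parts,

$$\mathrm EW^*=\frac1\delta\sum_{t\ge0}(R_t-R_{t+1})(1+\varepsilon t)^2\le\frac1\delta\Big(Z+\sum_{t\ge1}2\varepsilon(1+\varepsilon t)R_t\Big)\le\frac{CZ}\delta. \tag{14}$$

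In particular, $\mathrm{Tree}(x)$ is almost surely finite for almost every $x$, and then $\sum_k(Y_k-Y_{k+1})=f(x)$.

*Correctness.* Call one execution of Step 2, together with any later steps it leads to, a *round*. Apply (13) with $H$ equal to the indicator of $\{W\le\bar W\}$ times a test function of the position. It shows that a round reaches Step 4 with $X\in dx$ with probability

$$\frac{f(x)p(x)}{\delta\bar W}\,dx. \tag{15}$$

The round therefore returns a point of $dx$ with probability $f(x)\,dx/(2\delta\bar W)$. Rounds are independent. Hence the output has density $f/Z$, and the expected number of rounds is $2\delta\bar W/Z$.

*Cost.* Step 2 costs $1+\mathrm EN$ evaluations on average. By (15) and Wald's identity, the expected cost of Step 4 in one round is at most

$$\frac{38}{\delta\bar W}\int_0^1f(x)\,\mathrm E_xN\,dx=\frac{38}{\bar W}\,\mathrm E(WN),$$

where the equality is (13) with $H=N$. Next apply (13) with $H=W/\gamma_{t_P}$. The $Y_k$ are determined by the stem, so Lemma 8 gives

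$$\mathrm E(WN)\le\mathrm E(WW^*)=\frac1\delta\int_0^1\mathrm E_x\Big[W\sum_k\frac{Y_k-Y_{k+1}}{\gamma_k}\Big]dx\le\frac{\bar W}4\,\mathrm EW^* .$$

By (14), a round costs at most $1+CZ/\delta$ evaluations on average. By Wald's identity, the expected cost of all rounds is at most $2\bar W(\delta/Z+C)$.

The setup costs ten evaluations. Finally we average over $V$: by Condition B, the mean of $\delta$ is $\varepsilon(f(0)+f(1)+8Z)\le5Z$. □

## 5. CONCLUSIONS

The class $\mathcal F_\varepsilon$ contains mixtures of arbitrarily many ITDR pole regions at unknown locations. It admits no guaranteed hat, yet exact generation from it is possible at a uniformly bounded expected cost. Theorems 6 and 10 show that the optimal worst-case number of evaluations is $\Theta(\varepsilon^{-2})$. Supplying derivatives or accepting a total variation error of $1/10$ does not change this order.

The results concern exact real arithmetic, a known $\varepsilon$ and an unknown area below the density. We have not optimized the constants or carried out numerical experiments. The examples in Theorem 6 use very many components, and we have not determined the optimal cost when their number is small or when the area is known.
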